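\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Average entropy of spherical Gaussian mixtures with Gaussian means: a short proof of the second-order expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an equal-weight mixture of $q$ Gaussians in $\mathbb R^n$, each with covariance $\sigma^2\mathbf 1$, whose means are drawn independently from $N(0,s^2\mathbf 1)$. Joudeh and \v Skori\'c expanded its average differential entropy to second order as $\mu=s^2/\sigma^2\to0$. We give a self-contained proof of about one page, valid for all $n$ and $q$ and including the $\mathcal O(\mu^3)$ remainder. We compute the integer moments of a likelihood ratio and then squeeze $x\ln x$ between two polynomials. The second-order coefficient that we prove is the one derived in their appendix. Their theorem as printed has an extra factor $1/q$, which we show to be an error.
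\end{abstract}

\section{Introduction}

\subsection{Gaussian Mixtures}
Let $g_{w,K}$ be the Gaussian density on $\mathbb R^n$ with mean $w$ and covariance $K$. We study mixtures
\begin{equation}\label{mixture}
f(x)=\frac1q\sum_{j=1}^q g_{w_j,\sigma^2\mathbf 1}(x).
\end{equation}
This is the output density of a Gaussian channel whose input is chosen uniformly from $w_1,\dots,w_q$. Up to an additive constant, its entropy $-\int f\ln f$ is the mutual information of that channel. The sum inside the logarithm makes the entropy hard to evaluate. Motivated by digital watermarking, Joudeh and \v Skori\'c \cite{JS} averaged it over independent $N(0,s^2\mathbf 1)$ means and expanded the result in $\mu=s^2/\sigma^2$.

\subsection{Related Work}
The main result of \cite{JS} is its Theorem~3.1. The derivation uses three changes of variables, an explicit diagonalization, a computer-algebra expansion and about twenty Gaussian moments. The Taylor remainder is treated formally.

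For fixed means, the form of the expansion is known from the theory of channels at low signal-to-noise ratio. If the input has covariance $\mu\sigma^2C$, the mutual information begins with $\frac\mu2\tr C-\frac{\mu^2}4\tr C^2$. Prelov and Verd\'u \cite{PV} established second-order formulas for very general channels. Guo, Shamai and Verd\'u \cite{GSV} obtained such expansions from the relation between mutual information and mean-square error; see \cite{PP,GWSV} for higher derivatives. Katsevich and Bandeira \cite{KB} expanded the log-likelihood of a mixture in moment tensors, with an error bound. To reach the theorem of \cite{JS} by these routes, one has to prove an expansion for fixed means, with a third-order remainder that can be averaged over the unbounded means. We use none of these results.

Our tools are classical. Writing the entropy through a likelihood ratio against pure noise is standard; see \cite[Section~II-E]{GSV}. The formula for the second moment of this ratio is familiar from hypothesis testing \cite{IS}. Recovering the mean of a logarithm from integer moments is the idea of the replica method \cite{MPV}. Expansions of divergences in moments of a likelihood ratio appear in \cite{NN}, and polynomial approximations to mixture entropy appear in \cite{DP,JS2}.

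\subsection{Contributions}
Our contribution is a simpler proof of the expansion for the model above (Theorem~\ref{main}). Once the means are centered, one short calculation gives every integer moment of the likelihood ratio to second order. One scalar inequality then gives the entropy. The logarithm of a sum is never expanded in $\mu$, and the entropy is never differentiated. No truncation is needed, since every remainder is that of a moment generating function.

The statement in \cite{JS} needs one correction. The last display of its Appendix~I (we follow the arXiv version) reaches the coefficient $-n(q-1)(n+q)/(4q^2)$ for $\mu^2$. The next line of that display rewrites it with an extra factor $1/q$, and this version is printed in the theorem. We prove the former value, and show in Section~\ref{sec:main} that the printed one is false for every $q\ge2$.

Section~\ref{sec:more}, which the main proof does not need, shows that the same argument gives an error bound that is uniform in $q$, as well as the terms of every higher order.

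\section{Preparing the Series Expansion}

\subsection{Notation}
We write $a\cdot b$ and $|a|$ for the inner product and norm on $\mathbb R^n$. We set $\varphi=g_{0,\mathbf 1}$ and $h_\sigma=\ln(\sigma\sqrt{2\pi e})$. The integers $n,q\ge1$ are arbitrary, and $\mathcal O(\cdot)$ refers to $\mu\to0$ with $n$ and $q$ fixed. We abbreviate
\begin{equation}
m=\frac{n(q-1)(n+q)}{q^2}.
\end{equation}

\subsection{Starting Point}\label{sec:start}
Let $W=(W_1,\dots,W_q)$ consist of independent $N(0,s^2\mathbf 1)$ vectors. Given $W=w$, let $X$ have the density \eqref{mixture}. The average entropy is $h(X|W)=\EE_w\,h(X|W=w)$. We expand it in three steps.
\begin{itemize}
\item We express $h(X|W)$ through $\EE[L\ln L]$, where $L$ is a likelihood ratio (Lemma~\ref{entropy}).
\item We expand $\EE[L^k]$, and hence $\EE[p(L)]$ for any polynomial $p$ (Lemma~\ref{moments} and Corollary~\ref{poly}).
\item We bound $x\ln x$ above and below by polynomials that give the same expansion (Theorem~\ref{main}).
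\end{itemize}

\subsection{Centering the Means}
Put $\bar W=\frac1q\sum_jW_j$ and $v_j=(W_j-\bar W)/s$. Then $\sum_jv_j=0$, and the law of $(v_1,\dots,v_q)$ does not depend on $s$ or $\sigma$. Indeed, its $n$ coordinate arrays are independent centered Gaussian vectors in $\mathbb R^q$ with covariance
\begin{equation}
P_{ij}=\delta_{ij}-\frac1q .
\end{equation}
Let $Z\sim N(0,\mathbf 1)$ be independent of $W$, and define
\begin{equation}
L(z)=\frac1q\sum_{j=1}^q\exp\Big\{\sqrt\mu\,v_j\cdot z-\frac\mu2|v_j|^2\Big\},\qquad L=L(Z).
\end{equation}

\begin{lemma}\label{entropy}
For every $\mu>0$,
\begin{equation}
h(X|W)=nh_\sigma+\frac n2\Big(1-\frac1q\Big)\mu-\EE[L\ln L].
\end{equation}
\end{lemma}
\begin{proof}
This is a change of variables, carried out in Appendix~\ref{app:entropy}.
\end{proof}

\subsection{Moments of the Likelihood Ratio}
Let $J_1,J_2,\dots$ be uniform on $\{1,\dots,q\}$, independent of each other and of $(W,Z)$. Put
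\begin{equation}
V_a=v_{J_a},\qquad S_k=\sum_{1\le a<b\le k}V_a\cdot V_b .
\end{equation}

\begin{lemma}\label{moments}
For each fixed integer $k\ge0$,
\begin{equation}\label{momenteq}
\EE[L^k]=\EE[e^{\mu S_k}]=1+\frac m4\,k(k-1)\,\mu^2+\mathcal O(\mu^3).
\end{equation}
\end{lemma}
\begin{proof}
The calculation is in Appendix~\ref{app:moments}.
\end{proof}

\begin{corollary}\label{poly}
For each fixed polynomial $p$,
\begin{equation}
\EE[p(L)]=p(1)+\frac m4\,p''(1)\,\mu^2+\mathcal O(\mu^3).
\end{equation}
\end{corollary}
\begin{proof}
For $p(x)=x^k$ this is \eqref{momenteq}, and the general case follows by linearity.
\end{proof}

\section{Second-Order Expansion}\label{sec:main}

It remains to pass from polynomials to $x\ln x$.

\begin{theorem}\label{main}
In the model of Section~\ref{sec:start}, for all $n,q\ge1$ and as $\mu\to0$,
\begin{equation}\label{maineq}
h(X|W)=nh_\sigma+\frac n2\Big(1-\frac1q\Big)\mu-\frac n2\Big(1-\frac1q\Big)\frac{nq^{-1}+1}{2}\,\mu^2+\mathcal O(\mu^3).
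\end{equation}
\end{theorem}
\begin{proof}
Let $x>0$ and $y=x-1$. The fourth derivative of $x\ln x$ is $2/x^3$, so Taylor's formula gives
\[
x\ln x=y+\frac{y^2}2-\frac{y^3}6+\frac{y^4}3\int_0^1\Big(\frac{1-t}{1+ty}\Big)^3\,\mathrm dt .
\]
The integrand lies in $[0,1]$ because $y>-1$. Hence, for all $x>0$,
\begin{equation}\label{squeeze}
y+\frac{y^2}2-\frac{y^3}6\;\le\;x\ln x\;\le\;y+\frac{y^2}2-\frac{y^3}6+\frac{y^4}3 .
\end{equation}
Both bounds are polynomials $p(x)$ with $p(1)=0$ and $p''(1)=1$. Corollary~\ref{poly} therefore gives $\EE[L\ln L]=\frac m4\mu^2+\mathcal O(\mu^3)$, and Lemma~\ref{entropy} turns this into \eqref{maineq}.
\end{proof}

The formula printed in \cite[Theorem~3.1]{JS} has $2q$ in place of $2$ under $nq^{-1}+1$, so it contradicts \eqref{maineq} when $q\ge2$. The Gaussian maximum-entropy bound \cite{CT} gives a separate check. Given $W$, the covariance of $X$ is $\sigma^2(\mathbf 1+\mu C)$ with $C=\frac1q\sum_jv_jv_j^{\mathrm T}$. We have $\EE\tr C=n(1-1/q)$, and $\EE\tr C^2=m$ by \eqref{wick} below. Since $\ln(1+x)\le x-x^2/2+x^3/3$ for $x\ge0$,
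\begin{equation}\label{gauss}
h(X|W)-nh_\sigma\le\frac12\,\EE\ln\det(\mathbf 1+\mu C)\le\frac n2\Big(1-\frac1q\Big)\mu-\frac m4\mu^2+\frac{\mu^3}6\,\EE\tr C^3 .
\end{equation}
The printed coefficient equals $-m/(4q)$, which violates \eqref{gauss} for small $\mu$ whenever $q\ge2$.

\section{Error Size and Higher Orders}\label{sec:more}

The authors of \cite{JS} observe that the effective expansion parameter is $n\mu$. Keeping track of the constants above gives a bound of this kind.

\begin{proposition}\label{uniform}
There is an absolute constant $c$ such that the remainder in \eqref{maineq} is at most $c\,(n\mu)^3$ in absolute value, for all $n,q\ge1$ and all $\mu>0$.
\end{proposition}
\begin{proof}
The estimate is in Appendix~\ref{app:uniform}.
\end{proof}

They also give a procedure for computing further terms. In our approach these terms come from the higher moments of $S_k$.

\begin{proposition}\label{higher}
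For each integer $r\ge2$ there is a polynomial $M_r$ of degree at most $r$ such that $M_r(k)=\EE[S_k^r]$ for all integers $k\ge0$. For each fixed $N\ge2$,
\begin{equation}
h(X|W)=nh_\sigma+\frac n2\Big(1-\frac1q\Big)\mu-\sum_{r=2}^N\frac{M_r'(1)}{r!}\,\mu^r+\mathcal O(\mu^{N+1}).
\end{equation}
\end{proposition}
\begin{proof}
Appendix~\ref{app:higher} repeats the argument with polynomials of higher degree.
\end{proof}

\section{Discussion}
Two facts keep the proof short. Centering makes the terms of $S_k$ uncorrelated, so the second-order coefficient is determined by the single number $m=\EE(V_1\cdot V_2)^2$. The inequality \eqref{squeeze} holds for all $x>0$, so unusually large or small values of $L$ need no separate treatment. In the language of replicas, \eqref{squeeze} justifies differentiating \eqref{momenteq} in $k$ at $k=1$.

Comparing \eqref{maineq} with \eqref{gauss} also shows that, in this model, the averaged Gaussian upper bound is exact up to $\mathcal O(\mu^3)$. The expansion in Proposition~\ref{higher} is asymptotic, and we make no claim that the infinite series converges.

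\appendix

\section{Proof of Lemma \ref{entropy}}\label{app:entropy}
Given $W=w$, the vector $(X-\bar W)/\sigma$ has density $\frac1q\sum_j\varphi(z-\sqrt\mu\,v_j)=\varphi(z)L(z)$. Its mean squared norm is $n+\frac\mu q\sum_j|v_j|^2$. Since $-\ln\varphi(z)=\frac n2\ln2\pi+\frac12|z|^2$,
\[
h(X|W=w)=n\ln\sigma-\int\varphi L\ln(\varphi L)=nh_\sigma+\frac\mu{2q}\sum_j|v_j|^2-\int\varphi L\ln L .
\]
Now average over $w$, using $\EE|v_j|^2=n(1-1/q)$. Tonelli's theorem applies to the last term because $x\ln x$ is bounded below. \qed

\section{Proof of Lemma \ref{moments}}\label{app:moments}
The power $L^k$ is the average over $J_1,\dots,J_k$ of $\prod_{a\le k}\exp\{\sqrt\mu\,V_a\cdot Z-\frac\mu2|V_a|^2\}$. Integrating first over $Z$, with $\EE e^{u\cdot Z}=e^{|u|^2/2}$, gives
\[
\EE[L^k]=\EE\exp\Big\{\frac\mu2\Big|\sum_{a\le k}V_a\Big|^2-\frac\mu2\sum_{a\le k}|V_a|^2\Big\}=\EE[e^{\mu S_k}].
\]
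The law of $S_k$ does not depend on $\mu$. Moreover $|S_k|\le k^2\sum_j|v_j|^2$, which is a multiple of a chi-squared variable. So the moment generating function of $S_k$ is finite near $0$, hence analytic there, and
\[
\EE[e^{\mu S_k}]=1+\mu\,\EE[S_k]+\frac{\mu^2}2\,\EE[S_k^2]+\mathcal O(\mu^3).
\]

Given $W$, the $V_a$ are independent with mean $\frac1q\sum_jv_j=0$. A product of inner products therefore has mean zero if some $V_a$ occurs in it exactly once. This applies to every term of $S_k$ and to every cross term of $S_k^2$. Thus $\EE[S_k]=0$ and $\EE[S_k^2]=\binom k2\EE(V_1\cdot V_2)^2$.

Finally, centered jointly Gaussian scalars satisfy $\EE[\xi^2\eta^2]=\EE[\xi^2]\EE[\eta^2]+2(\EE[\xi\eta])^2$. So $v_i\cdot v_j$ is a sum of $n$ independent terms, each with mean $P_{ij}$ and variance $P_{ii}P_{jj}+P_{ij}^2$. Since $\sum_{i,j}P_{ij}^2=\sum_iP_{ii}=q-1$,
\begin{equation}\label{wick}
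\EE(V_1\cdot V_2)^2=\frac1{q^2}\sum_{i,j}\EE(v_i\cdot v_j)^2=\frac{n^2(q-1)+n(q-1)^2+n(q-1)}{q^2}=m .
\end{equation}
This proves \eqref{momenteq}. \qed

\section{Proof of Proposition \ref{uniform}}\label{app:uniform}
The proof of Theorem~\ref{main} uses \eqref{momenteq} only for $k\le4$, with numerical coefficients. For such $k$, put $T=|S_k|/(24n)$, so that $T\le\max_{a\le4}|V_a|^2/(4n)$. Each $V_a$ has law $N(0,(1-1/q)\mathbf 1)$, so
\[
\EE e^T\le4\Big(1-\frac1{2n}\Big)^{-n/2}\le4\sqrt2 .
\]
If $n\mu\le1/48$, then $|\mu S_k|\le T/2$, and
\[
\Big|e^{\mu S_k}-1-\mu S_k-\frac{\mu^2}2S_k^2\Big|\le\frac{(24n\mu)^3}6\,T^3e^{T/2}\le8\,(24n\mu)^3e^T .
\]
Taking expectations settles this case.

If $n\mu>1/48$, note that the remainder equals $\frac m4\mu^2-\EE[L\ln L]$. The first term lies in $[0,(n\mu)^2/2]$, since $m\le2n^2$. Jensen's inequality and $\EE L=1$ give $\EE[L\ln L]\ge0$. Concavity of entropy gives $h(X|W)\ge nh_\sigma$, so $\EE[L\ln L]\le n\mu/2$ by Lemma~\ref{entropy}. Both terms are therefore at most an absolute multiple of $(n\mu)^3$. \qed

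\section{Proof of Proposition \ref{higher}}\label{app:higher}
Expand $S_k^r$ and group the terms by the set of indices $a$ that occur in them. By symmetry, a set of size $d$ contributes an amount $c_{r,d}$ to the mean that depends neither on the set nor on $k$. Each term has $2r$ index positions. If $d>r$, some index occurs exactly once, so $c_{r,d}=0$. Hence we may take $M_r(k)=\sum_{d=2}^rc_{r,d}\binom kd$.

For $p(x)=x^k$ we have $p^{(d)}(1)/d!=\binom kd$. Expanding $\EE[e^{\mu S_k}]$ to order $N$ and using linearity, we obtain for each polynomial $p$
\begin{equation}\label{allorders}
\EE[p(L)]=p(1)+\sum_{r=2}^N\frac{\mu^r}{r!}\sum_{d=2}^rc_{r,d}\,\frac{p^{(d)}(1)}{d!}+\mathcal O(\mu^{N+1}).
\end{equation}
Take an odd integer $\ell\ge N$, and let $x>0$ and $y=x-1$. The function $x\ln x$ exceeds its Taylor polynomial of degree $\ell$ at $1$ by
\[
\frac{y^{\ell+1}}\ell\int_0^1\Big(\frac{1-t}{1+ty}\Big)^{\ell}\,\mathrm dt\;\in\;\Big[0,\frac{y^{\ell+1}}\ell\Big].
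\]
So $x\ln x$ lies between two polynomials that agree with it to order $N$ at $1$, and \eqref{allorders} also holds for $p(x)=x\ln x$. Since $x\ln x=\partial_kx^k|_{k=1}$, the inner sum in \eqref{allorders} then equals $M_r'(1)$. Lemma~\ref{entropy} completes the proof. \qed

\end{document}
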